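# Fitting Factorial Models Without Crossover Interactions: Split-Plot Designs and Polynomial-Time Estimation at Fixed Order and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study factorial models in which a change of level of any factor moves the mean response in the same direction at all settings of the other factors. For two-level factors with pair interactions, this is exactly the hierarchy constraint of Bien, Taylor and Tibshirani.

Fix the order $d$ of the interactions, a bound on the number of levels and the required accuracy, and let the mean response have mean square at most one. Such a model in $p$ factors has of order $p^d$ parameters. We show that it can be fitted in polynomial time from $O((1+\sigma^2)p\log p)$ runs, where $\sigma^2$ bounds the error variance. The runs form a split-plot design with $O(\log p)$ whole plots, drawn before any response is seen. The constants, including the exponent of the running time, are not explicit.

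We also prove two lower bounds for two-level factors. With $d\ge2$, Gaussian errors and accuracy $1/4$, every design chosen in advance needs of order $\sigma^2p\log p$ runs. With $d\ge3$, a completely randomized design and suitable errors of polylogarithmic variance, an algorithm making polynomially many statistical queries needs the precision of $p^{\lceil d/2\rceil-o(1)}$ runs to reach a small constant error.

# Chapter 1. Introduction

## 1.1 Introduction

A factorial model with $p$ factors and interactions up to order $d$ has of order $p^d$ parameters. Hierarchy principles are meant to make such models manageable. Cox [6] suggested that large interactions tend to accompany large main effects. Bien, Taylor and Tibshirani [3] expressed this for pair interactions by the constraint

$$\|\Theta_j\|_1\le|\beta_j|,\qquad j=1,\dots,p. \tag{1.1.1}$$

Nabipoor Sanjebad [19] argued that such a constraint is preferable to grouping terms in a penalty, and proposed a version for factors with several levels.

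We ask how much the constraint itself can deliver. It has a form, the absence of crossover interactions, that makes sense for any order and any number of levels. We show that this condition, with no sparsity assumption, permits polynomial-time fitting from a nearly linear number of runs, for fixed order, number of levels and accuracy. The arrangement of the runs is central to the method.

## 1.2 Overview of the paper

Chapter 2 defines the models and reviews earlier work. In Chapter 3, Theorem 1 shows that their coefficient tensors are close to bounded sums of tensors organized along trees. The main result is Theorem 2 in Chapter 4, which gives the design and the estimator. Chapter 5 contains the lower bounds: Theorem 3 for the number of runs, and Theorem 4 for statistical query algorithms on completely randomized designs.

## 1.3 Basic concepts and definitions

### 1.3.1 Contrasts and tensors

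There are $p\ge2$ factors, each with between $2$ and $L$ levels. Expectations and norms of functions refer to the uniform distribution on all settings, and $\|f\|^2=\mathbb Ef^2$.

For each factor choose an orthonormal basis of its sum-to-zero contrasts. Denote all these contrasts by $x_k$, $k\in\mathcal X$, and let $g(k)$ be the factor of $x_k$. Thus $|x_k|\le\sqrt L$. A function has *order* at most $d$ if it is a linear combination of products of at most $d$ contrasts of distinct factors.

Let $\partial_ku$ be the average of $ux_k$ over the levels of factor $g(k)$. For $z\in\mathcal X^m$ put $\partial_z=\partial_{z_1}\cdots\partial_{z_m}$. This operator is zero if a factor is repeated.

A *tensor* on a finite set $I$ of *slots* is a real function on $\mathcal X^I$, with the Euclidean norm. Fixing all coordinates outside $S\subset I$ gives an *$S$-fiber*. For a tensor $\Theta$ on $m$ slots let

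$$\overline\Theta=\sum_z\Theta(z)x_{z_1}\cdots x_{z_m},$$

summed over tuples with distinct factors. Then $\|\overline\Theta\|\le\sqrt{m!}\,\|\Theta\|$. The *coefficient tensors* of $f$ are $T^{(m)}(z)=\mathbb E\,\partial_zf$. They satisfy

$$f=\mathbb Ef+\sum_{m\ge1}\overline{T^{(m)}}/m!,\qquad \operatorname{Var}f=\sum_{m\ge1}\|T^{(m)}\|^2/m!.$$

Cutting the slots of a tensor $F$ into two nonempty sets turns it into a matrix. Let $[F]$ be the largest operator norm of these matrices, with $[F]=0$ for one slot. A tensor is *decomposable* if it is zero or is a tensor product across such a cut.

### 1.3.2 Standard inequalities

The letters $C,c$ denote positive constants independent of $p$ and $\sigma$.

- **Hypercontractivity** [21, Chapters 9 and 10]. For functions of bounded order, $\|u\|_4\le C\|u\|$ and $\|u\|\le C\|u\|_1$. For two-level factors, order $d$ and $q\ge2$, we have $\|u\|_q\le q^{d/2}\|u\|$.
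- **Median of means.** Take independent copies of a variable with variance at most $v^2$, in $t$ groups of size $\lceil4/\eta^2\rceil$. The median of the group means, written MoM, is within $\eta v$ of the mean with probability at least $1-e^{-t/8}$.
- **Martingale moments** [22]. For martingale differences $Y_j$ and $q\ge2$, we have $\|\sum Y_j\|_q^2\le(q-1)\sum\|Y_j\|_q^2$.

# Chapter 2. Hierarchy as Absence of Crossovers

## 2.1 The hierarchy principle

Let $\Delta_{g,a,b}f$ be the change in $f$ when factor $g$ moves from level $b$ to level $a$. It is a function of the other factors. Following the terminology of [11], we say that $f$ has *no crossovers* if each $\Delta_{g,a,b}f$ is nonnegative everywhere or nonpositive everywhere. The directions are not assumed known. Define

$$\mathcal C=\{f:\ f\text{ has order at most }d,\ f\text{ has no crossovers},\ \|f\|\le1\}.$$

Take $x_j=\pm1$ and $f=\beta_0+\sum\beta_jx_j+\sum_{j<k}\Theta_{jk}x_jx_k$, with $\Theta$ symmetric and zero on the diagonal. The effect of factor $j$ is $2(\beta_j+\sum_k\Theta_{jk}x_k)$. It keeps its sign exactly when (1.1.1) holds.

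For more than two levels our condition differs from the one in [19], and it does not depend on the coding. It still implies strong hierarchy. If the main effect of $g$ is zero, then every $\Delta_{g,a,b}f$ has mean zero and constant sign, so $g$ enters no interaction.

## 2.2 An example

Let $d\ge3$ be odd. Divide $p$ two-level factors, with $p$ large, into blocks of sizes between $\sqrt p/2$ and $2\sqrt p$. Put

$$H=p^{-(d+1)/4}\sum_A\prod_{j\in A}x_j,\qquad f=c_0\Big(C_0\,p^{-1/2}\sum_jx_j+H\Big), \tag{2.2.1}$$

where $A$ runs over the $d$-sets contained in one block. Then $c\le\|H\|\le C$.

The elementary symmetric polynomials of $n$ signs with sum $t$ satisfy $(k+1)e_{k+1}=te_k-(n-k+1)e_{k-1}$. For $n\le2\sqrt p$, it follows that $(d-1)!\,e_{d-1}/p^{(d-1)/4}$ is a monic polynomial of even degree in $t/p^{1/4}$ with bounded coefficients. It is therefore bounded below, and $\partial_jH\ge-C_0p^{-1/2}$ for a suitable $C_0(d)$. Thus $f\in\mathcal C$ for a suitable $c_0(d)>0$.

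This model has of order $p^{(d+1)/2}$ equally large interactions and involves of order $\sqrt p$ block totals.

## 2.3 Existing approaches

Penalties that produce hierarchical fits are studied in [3, 16, 19, 23, 25]. Minimax bounds for pair interactions under strong hierarchy are given in [23, 24]. They grow with the number of nonzero interactions, which is not restricted here.

The low-degree algorithm of Linial, Mansour and Nisan [17] estimates every coefficient and uses of order $p^d$ runs. Eskenazis and Ivanisvili [8] showed that $O(\log p)$ runs suffice for polynomials bounded by one everywhere; see also [9]. That normalization excludes even the additive model $p^{-1/2}\sum x_j$. Bshouty and Tamon [4] learn monotone Boolean functions of unrestricted order, in superpolynomial time.

The method of Goldreich and Levin [12] uses chosen inputs to find individually large coefficients. Chen and Meka [5] treat polynomials in a bounded number of linear scores of Gaussian covariates. Example (2.2.1) has neither large coefficients nor few scores.

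We use several earlier ideas. The separation of polynomials into products and irreducible pieces follows Kane [14] and De and Servedio [7]. Lemma 1 is related to the fourth moment theorem of Nualart and Peccati [20]. Measuring all factor effects at a few base settings goes back to Morris [18]. The estimator uses random colouring [1], exhaustive guessing on a small sample [2, 12] and greedy approximation [10].

# Chapter 3. Characterization of Models Without Crossovers

## 3.1 Introduction

A *tree tensor* on $I$ has the form

$$\Theta(z)=\prod_{s\in I}u_s(z_s)\prod_{\{s,t\}\in\mathcal T}1\{b_{st}(z_s)=b_{ts}(z_t)\}. \tag{3.1.1}$$

Here $\mathcal T$ is a tree with vertex set $I$, the $u_s$ are real functions on $\mathcal X$, and the $b_{st}$ are arbitrary labelings of $\mathcal X$.

**Theorem 1.** *For all $d,L$ and $\varepsilon>0$ there is an $r$, independent of $p$, such that every coefficient tensor of every $f\in\mathcal C$ is within $\varepsilon$ of a sum of $r$ tree tensors, each of norm at most $r$.*

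The proof rests on two facts. An irreducible piece with small coefficients that appears in a nonnegative polynomial must also appear there squared. In a model of bounded order without crossovers, this forces such pieces into a block structure. Nesting the blocks gives the trees.

## 3.2 The effect of nonnegativity

For a tensor $F$ put $A_F=\sum_zF(z)\partial_z$.

**Lemma 1.** *For every $\delta>0$ there is $\eta=\eta(d,L,\delta)>0$ with the following property. Let $q\ge0$ have order at most $d$ and $\|q\|\le1$. Let $F$ be a unit tensor on between $1$ and $d$ slots. If $[F]$, $\max|F|$ and $\|A_F^2q\|$ are at most $\eta$, then $\|A_Fq\|\le\delta$.*

**Proof.** Consider a sequence with $\eta\to0$, and write $A=A_F$. Write $u\approx v$ if $\|u-v\|\to0$. On functions of bounded order and bounded norm, this relation is preserved by products and by $A$. We first show that, for such functions,

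$$A(uv)\approx uAv+vAu. \tag{3.2.1}$$

We may set $F$ to zero on tuples with a repeated factor. This does not change $A$. It increases $[F]$ by at most a constant factor, because $1\{g(z_s)=g(z_t)\}$ is the mean of $\epsilon_{g(z_s)}\epsilon_{g(z_t)}$ over independent random signs.

Expansion in the contrasts of one factor gives

$$\partial_k(uv)=u\,\partial_kv+v\,\partial_ku+\sum_{g(\alpha)=g(\beta)=g(k)}\gamma^k_{\alpha\beta}\,\partial_\alpha u\,\partial_\beta v,$$

where $\gamma^k_{\alpha\beta}$ is a bounded function of that factor alone. Iterating, we write $A(uv)$ as a sum of terms in which each slot of $F$ acts on $u$, on $v$, or on both.

Every term other than $uAv$ and $vAu$ is bounded pointwise by $C\eta|\nabla^eu||\nabla^{e'}v|$ for some $e,e'$, where $|\nabla^eu|^2=\sum_{z\in\mathcal X^e}(\partial_zu)^2$. If no slot acts on both functions, this follows from $[F]\le C\eta$. Otherwise fix the indices in the slots acting on both. The remaining tensor has norm at most $\eta$, and Cauchy–Schwarz gives the bound. Hypercontractivity now proves (3.2.1).

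Let $u=Aq$ and $h=q(1\pm u)^2\ge0$. Since $Au\approx0$, we have $Ah\approx u(1\pm u)^2$ and $A^2h\approx0$. For $W=\overline F$ we have $\mathbb E[Wv]=\mathbb E[Av]$ for all $v$, and $AW=\mathbb EW^2$. Along a subsequence define

$$s^2=\lim\mathbb EW^2,\qquad m_k=\lim\mathbb E[W^kh],\qquad n_k=\lim\mathbb E[W^kAh].$$

By (3.2.1), $m_{k+1}=ks^2m_{k-1}+n_k$ and $n_{k+1}=ks^2n_{k-1}$. Hence

$$m_{2k}=(2k-1)!!\,s^{2k}m_0,\qquad m_{2k+1}=(2k+1)!!\,s^{2k}n_0.$$

Since $h\ge0$, we have $m_{2k+1}^2\le m_{2k}m_{2k+2}$. If $s>0$, this gives $(2k+1)n_0^2\le s^2m_0^2$ for all $k$, so $n_0=0$. If $s=0$, the case $k=0$ gives the same conclusion.

Thus $\mathbb E[u(1\pm u)^2]\to0$ for both signs. Subtracting gives $\mathbb Eu^2\to0$. □

## 3.3 The projections

Fix a sequence of models $f\in\mathcal C$, in which $p$ may vary, and take all limits along a free ultrafilter. Bounded sequences of tensors on $I$, modulo sequences tending to zero, form a Hilbert space $\mathcal H$ [13]. Tensors and labelings below may vary along the sequence. Slots and numbers such as $\varepsilon,\delta,r$ do not.

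Let $J,S\subset I$ be disjoint. A *family* $F$ assigns a tensor $F_k$ on $S$ to every $k\in\mathcal X^J$. Put

$$(F*R)(z)=F_{z_J}(z_S)\,R(z_{I\setminus S}).$$

Let $P_F$ project each $S$-fiber onto the span of $F_{z_J}$. Its range in $\mathcal H$ consists of the bounded sequences $F*R$, which we call *generators*. The *projection of a class* of families is the orthogonal projection onto the closed span of their generators. We use the following classes, where $i\in S$.

| Projection | Families |
|---|---|
| $K_J^S$ | all families |
| $Q_J^S$ | every $F_k$ is decomposable |
| $\Pi_J^S$ | *prime* families: $\max_k[F_k]/\lVert F_k\rVert\to0$, with $0/0=0$ |
| $G_J^{S,i}$ | *block* families: $F_k(z_S)=D(z_S)1\{b'(z_i)=b(k)\}$ |

In the last row, the tensor $D$ and the labelings $b,b'$ are arbitrary. The pieces into which $b'$ cuts $D$ form a *dictionary*.

We write $G_*^{S,i}$ when $J=I\setminus S$, and put $K_J^\varnothing=1$. A set $B$ *splits* $S$ if it meets $S$ but does not contain it. From the definition,

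$$G_j^{S,i}\le K_i^{S\setminus i}. \tag{3.3.1}$$

**Lemma 2.** *Let $P$ be the projection of a class on $(J,S)$, and let $K=K_J^S$.*

*(i) $P$ commutes with the projection of any class on $(J,S')$ with $S'\cap S=\varnothing$. The range of their product is generated by tensor products of families from the two classes.*

*(ii) Let $F_k$ be unit tensors, and let $\rho_k$ be the norm of the slice $z_J=k$ of $R$. Then $F*R$ lies in the range of $K-P$ exactly when $\sum_k\rho_k^2\cos^2(F_k,F'_k)\to0$ for all $F'$ in the class. The range is the closed span of such elements.*

*(iii) Suppose that each $S$-fiber of $U$ is a multiple of a member of a finite set $\mathcal S_{z_J}$, and that every selection $F'_k\in\mathcal S_k$ belongs to the class. Then $(K-P)U=0$.*

*(iv) If $B$ splits $S$, then $\Pi_J^SK_J^B=0$. For $i\in S$,*

$$K_J^S=\Pi_J^S+Q_J^S=\sum_{i\in B\subset S}\Pi_J^BK_J^{S\setminus B}. \tag{3.3.2}$$

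*(v) $G_*^{S,i}K_j^S=G_j^{S,i}$, and $G_j^{S,i}$ commutes with $Q_j^S$.*

**Proof.** (i) The operators $P_F$ and $P_{F'}$ commute, and their product is $P_{F\otimes F'}$. Pass to closed spans.

(ii) For fixed $R$, the closed subspace of all bounded $F*R$ is invariant under every $P_{F'}$, hence under $P$. So $K-P$ maps generators of $K$ to generators of $K$. The displayed sum is $\|P_{F'}(F*R)\|^2$.

(iii) Take $F*R$ as in (ii), and select $F'_k\in\mathcal S_k$ with the largest squared cosine. Then

$$\langle U,F*R\rangle^2\le\|U\|^2\sum_k\rho_k^2\cos^2(F_k,F'_k)\to0.$$

(iv) Let $F$ and $F'$ be tensors on $S$ and $B$, and let $R,R'$ be tensors on the respective remaining slots outside $J$. Group the slots by membership in $S$ and in $B$. Then $\langle F\otimes R,F'\otimes R'\rangle$ is the trace of a product of four matrices. Its absolute value is at most $[F]\|R\|\|F'\|\|R'\|$. Summing over $z_J$ proves the first claim, and also $\Pi_J^SQ_J^S=0$.

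If $F*R$ lies in the range of $K-Q_J^S$, then $\sum\rho_k^2[F_k]^2\to0$ by (ii). Delete the $k$ for which $[F_k]$ exceeds a threshold tending to zero slowly. This gives a prime generator equal to $F*R$ in $\mathcal H$. Thus $K=\Pi_J^S+Q_J^S$.

The summands in (3.3.2) are projections below $K$. They are mutually orthogonal because, of two distinct sets containing $i$, one splits the other. They span the range of $K$ by induction on $|S|$, applied to the part of a decomposable tensor that contains slot $i$.

(v) Drop the superscripts. By (iii), $(K_j-G_j)G_*=0$. Taking adjoints and using $G_j\le G_*$ gives the first claim.

For the second, take a block generator $U=D_{b(z_j)}*R$, where $D_b=D\,1\{b'(z_i)=b\}$. By the invariance used in (ii), there are finitely many decomposable generators $F^t*R$ with

$$\Big\|U-\sum_tF^t*R\Big\|^2\le\|U-Q_jU\|^2+\varepsilon.$$

Choose $\varepsilon'>0$ with $\varepsilon'\sum_t\|F^t*R\|^2\le\varepsilon$. For each label $b$, choose $k_b$ among the $k$ with $b(k)=b$ to minimize

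$$\Big\|D_b-\sum_tF_k^t\Big\|^2+\varepsilon'\sum_t\|F_k^t\|^2.$$

Replace $F_k^t$ by $F^t_{k_{b(k)}}1\{b'(z_i)=b(k)\}$. The new families are both decomposable and block. Their generators are bounded, and the squared error is at most $\|U-Q_jU\|^2+2\varepsilon$. Letting $\varepsilon\to0$ shows that $Q_jU$ lies in the range of $G_j$, which proves the commutation. □

By (v),

$$\Gamma_j^{S,i}=\Pi_j^S(1-G_j^{S,i})$$

is a projection. It equals $K-P$ for the union of the decomposable and block classes, so (ii) describes its range.

**Lemma 3.** *Let $S,S'$ be disjoint, with $l\in S$, $i\in S'$ and $j\notin S\cup S'$. Suppose that $V'$ lies in the ranges of $K_j^{S'}$ and $K_l^{S'}$, and that $G_*^{S',i}V'=0$. Then $K_i^SV'=0$.*

**Proof.** Otherwise there is a generator $V=F_{z_i}(z_S)R(z_{I\setminus S})$, with unit $F_k$, such that after scaling $\|V\|=\|V'\|=1$ and $|\langle V,V'\rangle|>2\delta>0$. Regard $\mu=V^2$ and $\mu'=V'^2$ as probability distributions on $\mathcal X^I$. The set

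$$O=\{z:|V'(z)|\ge\delta|V(z)|>0\}$$

has $\mu(O)\ge\delta^2$ by Cauchy–Schwarz, and $\mu'\ge\delta^2\mu$ on $O$.

Let $\Phi(z)$ be the normalized $S'$-fiber of $V'$ through $z$, and put $\varepsilon=\delta^4/100$. Approximate $V'$ by finite sums of generators, and take finite nets in the unit balls of the resulting spans. This gives lists $\Lambda(k),\Lambda'(k)$, of size at most some $r$, such that $\Phi(z)$ is within $\varepsilon$ of both $\Lambda(z_j)$ and $\Lambda'(z_l)$ outside a set of $\mu'$-measure $\varepsilon$. Remove that set from $O$.

For each fixed $z_{I\setminus S}$, divide the remaining points into $r$ classes according to the member of $\Lambda(z_j)$ nearest to $\Phi(z)$. Remove the classes of conditional $\mu$-probability below $\delta^2/(4r)$. At least $\delta^2/2$ of the $\mu$-mass remains.

Under $\mu$, the conditional law of $z_S$ is $F_{z_i}^2$. For every $k$, draw a bounded number of samples $y$ from $F_k^2$, enough to hit each remaining class with probability at least $1/2$. Let $\Lambda''(k)$ be the union of the lists $\Lambda'(y_l)$, and let $r'$ bound its size. If the class of $z$ is hit, then $\Phi(z)$ is within $3\varepsilon$ of $\Lambda''(z_i)$. Hence, for some choice of the samples,

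$$\mu'\{z:\operatorname{dist}(\Phi(z),\Lambda''(z_i))\le3\varepsilon\}\ge\delta^4/4.$$

For a normalized fiber $\Phi$, let $\Phi^\flat$ be its restriction to those values $z_i=k$ with $\operatorname{dist}(\Phi,\Lambda''(k))\le3\varepsilon$. Call $\Phi$ *rich* if $\|\Phi^\flat\|^2\ge\delta^4/8$. Rich fibers carry $\mu'$-mass at least $\delta^4/8$.

Choose a maximal set $\mathcal N$ of rich fibers with pairwise distances above $6\varepsilon$. Every rich $\Phi$ then has some $\Phi_0\in\mathcal N$ with

$$\langle\Phi,\Phi_0^\flat\rangle\ge\delta^4/8-6\varepsilon\ge\delta^4/16.$$

By the separation, each value $k$ is retained in at most $r'$ of the tensors $\Phi_0^\flat$. Numbering these occurrences splits every $\Phi_0^\flat$ into $r'$ pieces, one from each of $r'$ dictionaries.

For one of these dictionaries, fibers of $\mu'$-mass at least $\delta^4/(8r')$ have cosine at least $\delta^4/(16r')$ with some member. This contradicts $G_*^{S',i}V'=0$. □

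## 3.4 The block structure

**Lemma 4.** *Every coefficient tensor $T$ of the sequence $f$ satisfies $\Gamma_j^{S,i}T=0$ for all $j\notin S$ and $i\in S$.*

**Proof.** We use downward induction on $a=|S|$, for all coefficient tensors together. The statement is empty for $a\ge d$.

*Step 1: two copies.* Let $S,S',j,l,i$ be as in Lemma 3, with $|S|=|S'|=a$. Put $\Gamma=\Gamma_j^{S,l}$ and $\Gamma'=\Gamma_j^{S',i}$. We show that

$$\Gamma\Gamma'T=0. \tag{3.4.1}$$

Let $Z=\Pi_{\{j,l\}}^{S'}$ and $\{t,t'\}=\{j,l\}$. By Lemma 2(iv), $T=\sum_B\Pi_t^BT$, summed over $B$ with $i\in B$ and $t\notin B$. There are three cases.

- If $B\not\supset S'$, then $B\setminus t'$ splits $S'$, so $Z$ annihilates the term.
- If $B\supset S'$ and $t'\notin B$, then $\Pi_t^B\le\Pi_{\{j,l\}}^B$. So $Z$ keeps the term when $B=S'$ and annihilates it otherwise.
- If $B\supset S'\cup\{t'\}$, the term lies in the range of $G_t^{B,t'}$ by induction. By (3.3.1) and (3.3.2), it lies in the sum of the ranges of $\Pi_{t'}^{B'}$ with $i\in B'\subset B\setminus t'$. On this sum, $Z$ agrees with $\Pi_{t'}^{S'}$.

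Let $T_t$ be the sum of the terms of the third kind. We have shown that $ZT=\Pi_t^{S'}T+\Pi_{t'}^{S'}T_t$. Comparing $t=j$ with $t=l$ gives

$$\Pi_j^{S'}(T-T_l)=\Pi_l^{S'}(T-T_j).$$

Apply $1-G_*^{S',i}$ and use Lemma 2(v). It follows that $V'=\Gamma'(T-T_l)$ satisfies the assumptions of Lemma 3.

Next we show that $\Gamma T_l=0$. It suffices to treat a generator $U$ of $G_l^{B,j}$ with $l\notin B$. If $B$ meets $S$, then $B\setminus j$ splits $S$, and $\Gamma U=0$ by (3.3.1).

Otherwise write $U=\sum_bD_b\otimes R_b$. The $D_b$ have disjoint supports in slot $j$, and the $R_b$ have disjoint supports in slot $l$. Regard $R_b$ as a matrix with rows indexed by $z_S$, and obtain $U_r$ by keeping the $r$ leading singular components of each $R_b$. For each $n\le r$, the $n$th left singular vectors form a dictionary. So $U_r$ lies in the range of $G_j^{S,l}$.

The discarded part of $R_b$ has operator norm at most $\|R_b\|/\sqrt r$. For any $Y=F*R$ in the range of $\Gamma$, therefore,

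$$|\langle U,Y\rangle|=|\langle U-U_r,Y\rangle|\le\|U\|\|Y\|/\sqrt r.$$

Letting $r\to\infty$ gives $\Gamma U=0$.

Exchanging $(S,l)$ with $(S',i)$ gives a tensor $\widetilde T$ with $\Gamma'\widetilde T=0$ such that $V=\Gamma(T-\widetilde T)$ lies in the range of $K_i^S$. Since $\Gamma$ and $\Gamma'$ commute, Lemma 3 yields

$$0=\langle V,V'\rangle=\|\Gamma\Gamma'T\|^2.$$

*Step 2: one copy.* Put $w_g^2=\sum_{g(k)=g}\|\partial_kf\|^2$, so that $\sum_gw_g^2\le d$. Suppose that $\Gamma_j^{S,i}T\ne0$. Then $\langle T,F*R\rangle\ne0$ for some $F*R$ in its range, as in Lemma 2(ii).

The slice $z_j=k$ contributes at most $C\rho_k\|A_{F_k}\partial_kf\|\le C\rho_kw_{g(k)}$ to this inner product. Thus the indices with $\rho_k<\varepsilon w_{g(k)}$ contribute $O(\varepsilon)$, and we discard them for a small $\varepsilon$. Among the remaining indices of each factor, keep one with the largest $\|A_{F_k}\partial_kf\|$. We obtain a set $\mathcal G$ of factors and unit tensors $F_g$ with

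$$\lim\sum_{g\in\mathcal G}\sum_{g(k)=g}\|A_{F_g}\partial_kf\|^2>0 \tag{3.4.2}$$

and, for every decomposable or block choice of tensors $F'_g$,

$$\sum_{g\in\mathcal G}w_g^2\cos^2(F_g,F'_g)\to0. \tag{3.4.3}$$

Consider any coefficient tensor $T'$ with at least $2a+1$ slots. Place the family $k\mapsto F_{g(k)}$, taken as zero outside $\mathcal G$, on two disjoint sets of slots. Let $Y$ be the projection of $T'$ by both copies. The slices of $Y$ have norms at most $Cw_{g(k)}$. By (3.4.3), $Y$ lies in the ranges of both projections in (3.4.1). Hence $\|Y\|^2=\langle T',Y\rangle=0$.

Contracting the slices of the tensors $T'$ with two copies of $F_g$ gives all the coefficients of $A_{F_g}^2\partial_kf$. Therefore

$$\sum_{g\in\mathcal G}\sum_{g(k)=g}\|A_{F_g}^2\partial_kf\|^2\to0.$$

Also, (3.4.3) gives $\sum_{\mathcal G}w_g^2([F_g]^2+\max|F_g|^2)\to0$. For $a=1$ this uses the dictionary of coordinate vectors.

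The functions $\Delta_{g,a',b'}f$ and the functions $\partial_kf$ with $g(k)=g$ are linear combinations of one another with bounded coefficients. Fix $\delta>0$, and apply Lemma 1 to $\pm\Delta_{g,a',b'}f/(2Lw_g)$, with the sign that makes it nonnegative. By Markov's inequality, its assumptions hold outside a set of factors whose total weight $\sum w_g^2$ tends to zero. The limit in (3.4.2) is thus at most $C\delta^2$ for every $\delta$, a contradiction. □

## 3.5 Proof of Theorem 1

A *tree family* on $(j,S)$ consists of the slices $z_j=k$ of a tree tensor on $S\cup\{j\}$. Let $N_j^S$ be the projection of this class. Let $N_j^{S,i}$ be the projection of the subclass in which $j$ is a leaf attached to $i$. Note that $N_j^{S,i}\le G_j^{S,i}$.

We prove by induction on $|S|$ that, for every coefficient tensor $T$ and all choices of slots,

$$\Pi_j^ST\in\operatorname{range}N_j^{S,i},\qquad K_j^ST\in\operatorname{range}N_j^S. \tag{3.5.1}$$

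For $|S|=1$ every block family is a tree family, so Lemma 4 suffices. For $|S|>1$, write $Q=Q_j^S$ and $G=G_j^{S,i}$.

By (3.3.2), Lemma 2(i) and induction, $QT$ lies in the closed span of tensors

$$\Theta(z_B)\,1\{b'(z_i)=b(z_j)\}\,\Theta'(z_j,z_{S\setminus B})\,R(z_{I\setminus S}),\qquad i\in B\subsetneq S,$$

where $\Theta$ and $\Theta'$ are tree tensors. These are generators of $N_j^S$.

Their $(S\setminus i)$-fibers at $z_i=k$ are multiples of $\Theta(k,\cdot)\otimes\Theta'(k',\cdot)$ for some $k'$. Any selection $k'=k'(k)$ gives a tree family on $(i,S\setminus i)$, since it moves the branches of $\Theta'$ from $j$ to $i$. By Lemma 2(iii), $K_i^{S\setminus i}QT$ lies in the range of $N_i^{S\setminus i}$. So does $K_i^{S\setminus i}T$, by induction.

Lemma 4 and (3.3.1) give

$$\Pi_j^ST=G(T-QT)=GK_i^{S\setminus i}(T-QT).$$

It remains to see that $G$ maps the range of $N_i^{S\setminus i}$ into that of $N_j^{S,i}$. For a tree family $\Theta$ on $(i,S\setminus i)$, the operator $P_\Theta$ maps a generator of $G$ to a tensor

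$$u(z_i)\Theta(z_S)1\{b'(z_i)=b(z_j)\}R(z_{I\setminus S}),$$

which is a generator of $N_j^{S,i}$. Thus $P_\Theta$ preserves the range of $G$, and $GP_\Theta=P_\Theta G$ has the required range. This proves (3.5.1).

Take $S=I\setminus j$. Then $K_j^S=1$, and the generators of $N_j^S$ are tree tensors. So $T$ is a limit in $\mathcal H$ of finite sums of bounded sequences of tree tensors. For one slot this is trivial.

If Theorem 1 failed for some $\varepsilon$, we could choose a counterexample for each $r=1,2,\dots$. That sequence would contradict this conclusion. □

# Chapter 4. Fitting in Split-Plot Designs

## 4.1 Introduction

A run at setting $\xi$ returns $f(\xi)$ plus an error. Given the design, the errors are independent, with mean zero and variance at most a known $\sigma^2$. The law of an error may depend on the setting of its run.

In a *whole plot*, some factors are drawn once and held fixed. The others are drawn afresh in each run.

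**Theorem 2.** *For all $d,L$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For every $p\ge2$ and $\sigma\ge0$, there are*

- *a random design, drawn before any response is observed, with at most $C\log p$ whole plots of $M=\lceil(1+\sigma^2)p\rceil$ runs each, and*
- *an estimator $\hat f$ using at most $(1+\sigma^2)p^C$ arithmetic operations,*

*such that, for every $f$ of order at most $d$ with $\|f\|\le1$, with probability at least $1-\varepsilon$,*

$$\|\hat f-f\|\le\inf_{f_0\in\mathcal C}\|f-f_0\|+\varepsilon.$$

The estimator builds a tree tensor from its leaves upward. At each node it needs to know how the rest of the tree behaves. In a split-plot design, that unknown function is constant on each of $O(\log p)$ whole plots. Its rounded values can therefore be guessed from polynomially many possibilities.

## 4.2 The proposed design

A *pass* is specified by a rooted tree on $\{1,\dots,m\}$, where $m\le d$, and a colouring of the factors with $m$ colours. Let $\mathcal X_s$ index the contrasts of colour $s$.

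For each node $s$, the pass has $n_s=O(\log p)$ whole plots. In these plots the factors of colour $s$ vary and all other factors are held fixed. All draws are independent and uniform.

The design consists of a bounded number of independent *rounds*. For each $m\le d$ and each tree, a round contains a bounded number of passes with independent uniform colourings. It also contains a bounded number of validation plots, in which all factors vary.

## 4.3 The proposed method

A pass is applied to residual responses $y$ whose mean $h$ has order at most $d$ and satisfies $\|h\|\le1$.

Fix a small $\eta>0$ and a still smaller $\tau>0$, with $1/\tau$ an integer. Let $\psi(t)$ round $t$ toward zero to a multiple of $\tau$ when $|t|\le1/\tau$, and let $\psi(t)=0$ otherwise. The range of $\psi$ is a finite alphabet.

The nodes are processed with children before parents. Node $s$ produces a list $\mathcal A_s$ of unit polynomials, as follows.

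1. For each $k\in\mathcal X_s$ and each whole plot $\lambda$, let $Z_k^\lambda$ be the average of $yx_k$ in that plot. With a suitable constant $C_1(d,L)$, put $\hat v_k=C_1(\operatorname{MoM}_\lambda|Z_k^\lambda|+p^{-1/2})$.

2. Let $\mathcal P_s$ consist of all products with one member from each child's list. At a leaf, $\mathcal P_s=\{1\}$. Each $P\in\mathcal P_s$ has a constant value $P^\lambda$ on plot $\lambda$.

3. Consider every word $e=(e_\lambda)$ of length $n_s$ in the alphabet. At the root, use only the word of ones. For each $k$, choose $P_{k,e}\in\mathcal P_s$ to maximize the absolute value of
$$\operatorname{MoM}_\lambda\big(Z_k^\lambda P^\lambda e_\lambda\big).$$
Call the resulting value $a_{k,e}$. Replace it by zero if $|a_{k,e}|<\sqrt\eta\,\hat v_k$.

4. Put $D_e=\sum_ka_{k,e}x_kP_{k,e}$. If $D_e\ne0$, add $D_e/\|D_e\|$ to $\mathcal A_s$.

The pass returns the polynomial found at the root. It returns nothing if some list is empty. Since $n_s=O(\log p)$, all lists have polynomial size, and the pass takes $(1+\sigma^2)p^{O(1)}$ operations.

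## 4.4 The accuracy of the fit

A tree tensor *conforms* to the pass if it uses the tree of the pass and each $u_s$ vanishes outside $\mathcal X_s$.

**Lemma 5.** *Let $\delta>0$, and let $\eta$ be small enough in terms of $d,L,\delta$. There are $\tau$ and $n_s=O(\log p)$ with the following property. If $\langle h,\overline\Theta\rangle\ge\delta$ for some conforming unit tensor $\Theta$, then with probability at least $1-d\eta$ the pass returns a unit polynomial $D$ with $\langle h,D\rangle\ge\delta/2$.*

**Proof.** Let $\mathcal U$ be the subtree of nodes not yet processed. Call a function *admissible* if it has the form

$$\sum_{z\in\prod_{s\in\mathcal U}\mathcal X_s}\ \prod_{s\in\mathcal U}u_s(z_s)x_{z_s}P_{s,z_s}\prod_{\{s,t\}\text{ an edge of }\mathcal U}1\{b_{st}(z_s)=b_{ts}(z_t)\},$$

where $P_{s,k}$ is a product with one list member from each processed child of $s$. Initially $\overline\Theta$ is admissible.

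We show that processing a node loses at most $C\sqrt\eta$ in the correlation of $h$ with a suitable unit admissible function, except with probability $\eta$. Here $C$ depends only on $d,L$.

Condition on the data used so far. Let $s$ be the next node, and let $W$ be a unit admissible function with $\langle h,W\rangle=\omega\ge\delta/2$. Grouping the terms by the label on the edge from $s$ to its parent gives

$$W=\sum_{k\in\mathcal X_s}u(k)\,x_kP_kO_{b(k)},\qquad P_k\in\mathcal P_s.$$

The functions $O_b$ depend only on colours outside the subtree of $s$. They are orthogonal, since they are linear in disjoint sets of contrasts of the parent's colour. Discard those that vanish and normalize the others, so that $\sum u(k)^2=1$. At the root there is a single function, $O=1$.

Let $h_k$ be the conditional mean of $hx_k$ given the colours other than $s$. Put $v_k=\|h_k\|+p^{-1/2}$. Bessel's inequality gives $\sum_kv_k^2\le C$.

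Given the fixed factors of a plot, $Z_k$ has mean $h_k$. Its conditional variance is at most $L(\mathbb E[h^2\mid\text{fixed factors}]+\sigma^2)/M$. By hypercontractivity,

$$\mathbb EZ_k^2\le Cv_k^2,\qquad \mathbb E(Z_kPO_b)^2\le Cv_k^2,\qquad \mathbb E|Z_k|\ge\|h_k\|_1\ge c\|h_k\|.$$

The fourth moment bound also gives $\|O_b-\psi(O_b)\|\le C\tau$. Since $P$ and $O_b$ are independent, the mean of $Z_kP\psi(O_b)$ is within $C\tau v_k$ of $\langle h_k,PO_b\rangle$.

There are polynomially many triples $(k,P,b)$. Choose $\tau$ small, and then choose $n_s=O(\log p)$ large in terms of the size bounds on the children's lists. By a union bound, with probability at least $1-\eta$ we have $v_k\le\hat v_k\le Cv_k$ for all $k$, and

$$\big|\operatorname{MoM}_\lambda\big(Z_k^\lambda P^\lambda\psi(O_b^\lambda)\big)-\langle h_k,PO_b\rangle\big|\le\eta v_k \tag{4.4.1}$$

for all triples.

The word $e(b)=(\psi(O_b^\lambda))_\lambda$ is among those tried in step 3. Consider

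$$W'=\sum_bD_{e(b)}O_b,\qquad \|W'\|^2=\sum_{k,b}a_{k,e(b)}^2.$$

This function is admissible once $s$ is processed. At the root it is a multiple of the output.

By the threshold, every retained coefficient has relative error at most $\sqrt\eta$ in (4.4.1). Hence

$$\langle h,W'\rangle\ge(1-\sqrt\eta)\|W'\|^2.$$

By the maximization in step 3,

$$|a_{k,e(b(k))}|\ge|\langle h_k,P_kO_{b(k)}\rangle|-C\sqrt\eta\,v_k.$$

Multiply by $|u(k)|$, sum over $k$ and apply Cauchy–Schwarz. This gives $\|W'\|\ge\omega-C\sqrt\eta$. Therefore $\langle h,W'\rangle/\|W'\|\ge\omega-C\sqrt\eta$.

There are at most $d$ nodes, so the lemma follows for small $\eta$. □

**Proof of Theorem 2.** Let $\alpha$ be the distance from $f$ to $\mathcal C$. By Theorem 1, there is $r=r(d,L,\varepsilon)$ and a function

$$f_1=\beta_0+\sum_{t\le r}\overline{\Theta_t},\qquad |\beta_0|\le1,\quad\|\Theta_t\|\le r,$$

with tree tensors $\Theta_t$, such that $\|f-f_1\|\le\alpha+\varepsilon$. Put $\delta=\varepsilon^2/(4r^2d^d)$.

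Start with $\hat f=0$. In each round, subtract the current fit from that round's responses, so that their mean is $h=f-\hat f$. The candidates are the outputs of the passes, the constant $1$, and $\hat f/\|\hat f\|$ if $\hat f\ne0$.

Use the validation plots to estimate $\langle h,D\rangle$ within $\delta/16$ for every candidate $D$. A bounded number of plots achieves this with any prescribed probability below one, by Chebyshev's inequality. If the estimate $\hat a$ of largest absolute value has $|\hat a|\ge\delta/4$, add $\hat aD$ to the fit.

Each update decreases $\|h\|^2$ by at least $\hat a^2-|\hat a|\delta/8\ge\delta^2/32$. In particular, $\|h\|\le1$ and $\|\hat f\|\le2$ throughout.

Suppose that $\|h\|\ge\alpha+2\varepsilon$. Then

$$\langle h,f_1-\hat f\rangle\ge\|h\|\big(\|h\|-\|f-f_1\|\big)\ge2\varepsilon^2.$$

So either one of the last two candidates has correlation at least $\varepsilon^2/3$ in absolute value, or some nonzero $\Theta=\Theta_t$ has $\langle h,\overline\Theta\rangle\ge\varepsilon^2\|\Theta\|/r^2$.

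In the second case, let $\Theta^\chi$ be the restriction of $\Theta$ to $\prod_s\mathcal X_s$ under a random colouring $\chi$. It is a conforming tensor, and $\|\overline{\Theta^\chi}\|=\|\Theta^\chi\|\le\|\Theta\|$. Each tuple with distinct factors survives with probability $m^{-m}$.

The variable $\langle h,\overline{\Theta^\chi}\rangle/\|\Theta\|$ is therefore at most $1$ and has mean at least $2\delta$. It is at least $\delta$ with probability at least $\delta$. When this happens, Lemma 5 supplies a candidate with correlation at least $\delta/2$. In either case an update is made.

Take $\lceil32/\delta^2\rceil+1$ rounds. Choose the number of colourings, the value of $\eta$ and the number of validation plots so that all failure probabilities sum to at most $\varepsilon$. Not every round can make an update, so the final error is at most $\alpha+2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. □

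# Chapter 5. Limits for Other Designs

## 5.1 The number of runs

Throughout this chapter all factors have two levels. The first result shows that the order $p\log p$ in Theorem 2 cannot be reduced for fixed $\sigma>0$.

**Theorem 3.** *Let $d\ge2$, let $p$ be large, and let the errors be $N(0,\sigma^2)$. Suppose that a design with $n$ runs, chosen in advance, and some estimator achieve $\|\hat f-f\|\le1/4$ with probability at least $1/2$ for all $f\in\mathcal C$. Then $n\ge c\sigma^2p\log p$.*

**Proof.** Let $q=\lfloor p/2\rfloor$. For a uniform permutation $\pi$ of $\{1,\dots,q\}$ and independent uniform signs $\epsilon_t$, put

$$f=(3q)^{-1/2}\sum_{t\le q}\big(x_t+x_{q+t}+\epsilon_tx_tx_{q+\pi(t)}\big).$$

This function satisfies (1.1.1) and has norm one.

At every setting, the interaction part has mean square $1/3$ over the signs. Comparison with the additive part shows that the mutual information between $f$ and the data is at most $n/(6\sigma^2)$.

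If two such functions are within distance $1/2$, their permutations agree in at least $q/2$ places. A ball of radius $1/4$ therefore has prior probability at most $1/\lceil q/2\rceil!$. Fano's inequality bounds the success probability by

$$\frac{n/(6\sigma^2)+\log2}{\log(\lceil q/2\rceil!)},$$

and the claim follows. □

## 5.2 Completely randomized designs

In a completely randomized design the settings $\xi$ are independent and uniform. A *statistical query algorithm* [15] uses such data only through averages. It asks, adaptively, for values $\mathbb E\phi(\xi,y)$ with $|\phi|\le1$, and each answer may be wrong by a tolerance $\tau$. Tolerance $\tau$ is the precision of an average over about $\tau^{-2}$ runs.

**Theorem 4.** *Let $d\ge3$ and $0<\gamma\le1/2$, and let $p$ be large. Consider an algorithm making at most $\exp(p^{\gamma/d})$ queries of tolerance $\tau=p^{-\lceil d/2\rceil/2+\gamma}$. There are $f\in\mathcal C$, errors of variance at most $(\log p)^{2d}$ and valid answers for which $\|\hat f-f\|\ge c(d)$ with probability at least $1/2$.*

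**Proof.** We may assume that $d$ is odd, since the result for $d-1$ covers even $d$. Assign each factor independently and uniformly to one of $B=\lceil\sqrt p\,\rceil$ blocks. Write (2.2.1) as $f=\ell+c_0H$, where $\ell$ is its additive part. With probability tending to one, the block sizes are as in Section 2.2, and $f\in\mathcal C$.

Let $H_0$ be the mean of $H$ over the assignment. A $d$-set lies in one block with probability $B^{1-d}$, so $\|H_0\|^2\le p^{(1-d)/2}\to0$. We claim that, for any fixed $u$ with $\|u\|\le1$,

$$\Pr\{|\langle H-H_0,u\rangle|>\tau/2\}\le\exp(-cp^{2\gamma/d}). \tag{5.2.1}$$

Let $J_{jb}=1\{j\text{ is in block }b\}-1/B$, and let $u_A$ be the coefficient of $\prod_{j\in A}x_j$ in $u$. Expanding the indicator that $A$ lies in one block gives

$$p^{(d+1)/4}\langle H-H_0,u\rangle=\sum_{1\le|S|\le d}a_S\kappa_S,$$

where

$$\kappa_S=\sum_b\prod_{j\in S}J_{jb},\qquad a_S=B^{|S|-d}\sum_{A\supset S,\ |A|=d}u_A.$$

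Since $B^2\ge p$, Cauchy–Schwarz gives $\sum_Sa_S^2\le2^d$. Also $|\kappa_S|\le2$, and $\kappa_S$ has mean zero in each of its variables separately.

For each size of $S$, group the terms by the largest element of $S$. The groups are martingale differences. Apply the martingale inequality, condition on the block of that largest element, and repeat. This gives $\|\sum a_S\kappa_S\|_q\le Cq^{d/2}$ for all $q\ge2$. Markov's inequality yields (5.2.1).

Now let $t=(\log p)^d$. When $|c_0H(\xi)|\le t$, let $y=\ell(\xi)\pm t$ with probabilities $(1\pm c_0H(\xi)/t)/2$. Otherwise let $y=f(\xi)$. The errors have mean zero and variance at most $t^2$. For a query $\phi$ put $\phi_\pm(\xi)=\phi(\xi,\ell(\xi)\pm t)$. Then

$$\mathbb E\phi=\mathbb E\frac{\phi_++\phi_-}2+\Big\langle c_0H,\frac{\phi_+-\phi_-}{2t}\Big\rangle+\zeta. \tag{5.2.2}$$

When $f\in\mathcal C$, hypercontractivity with $q=\log p$ gives $|\zeta|\le3(q^{d/2}/t)^q\le\tau/2$.

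Fix the internal randomness of the algorithm. Answer each query by (5.2.2), with $H_0$ in place of $H$ and with $\zeta=0$. The queries and the output then do not depend on the assignment.

By (5.2.1) and a union bound, all these answers are valid with probability tending to one. By (5.2.1) again, the order-$d$ part of $\hat f$ has cosine $o(1)$ with $H$, also with probability tending to one. Hence $\|\hat f-f\|\ge c_0\|H\|-o(1)$.

Averaging over the randomness of the algorithm gives a fixed assignment with the stated property. □

For errors of this same variance, Theorem 2 uses $O(p(\log p)^{2d+1})$ runs and polynomial time.

# Chapter 6. Conclusion

## 6.1 What is the significance of the results?

Read as the absence of crossovers, the hierarchy constraint is enough to fit a model of any fixed order in polynomial time. At fixed accuracy, error variance and number of levels, $O(p\log p)$ runs suffice. Neither the interactions nor their number need be known.

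Each run of our design is uniformly distributed, as in a completely randomized design. Only the dependence between runs differs. Split-plot structure is usually accepted because some factors are hard to change, but here it is what makes the computation feasible.

## 6.2 What are the next steps?

Theorem 1 is proved by compactness, so the constants in Theorem 2 are not explicit. We obtain no rate as $\varepsilon\to0$, and the exponent of the running time depends on $\varepsilon$. The estimator is not practical in its present form.

Theorem 3 concerns designs chosen in advance, and sequential designs may need fewer runs. Theorem 4 concerns statistical query algorithms and one particular error law. It does not rule out every efficient method for completely randomized designs.

# Bibliography

[1] N. Alon, R. Yuster, U. Zwick. Color-coding. *Journal of the ACM*, 42:844–856, 1995.

[2] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58:193–210, 1999.

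[3] J. Bien, J. Taylor, R. Tibshirani. A lasso for hierarchical interactions. *The Annals of Statistics*, 41:1111–1141, 2013.

[4] N. Bshouty, C. Tamon. On the Fourier spectrum of monotone functions. *Journal of the ACM*, 43:747–770, 1996.

[5] S. Chen, R. Meka. Learning polynomials of few relevant dimensions. *Conference on Learning Theory*, 2020.

[6] D. R. Cox. Interaction. *International Statistical Review*, 52:1–31, 1984.

[7] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Symposium on Theory of Computing*, 2014.

[8] A. Eskenazis, P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. *Symposium on Theory of Computing*, 2022.

[9] A. Eskenazis, P. Ivanisvili, L. Streck. Low-degree learning and the metric entropy of polynomials. *Discrete Analysis*, 2023:17.

[10] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19:175–220, 1999.

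[11] M. Gail, R. Simon. Testing for qualitative interactions between treatment effects and patient subsets. *Biometrics*, 41:361–372, 1985.

[12] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *Symposium on Theory of Computing*, 1989.

[13] S. Heinrich. Ultraproducts in Banach space theory. *Journal für die reine und angewandte Mathematik*, 313:72–104, 1980.

[14] D. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *The Annals of Probability*, 45:1612–1679, 2017.

[15] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45:983–1006, 1998.

[16] M. Lim, T. Hastie. Learning interactions via hierarchical group-lasso regularization. *Journal of Computational and Graphical Statistics*, 24:627–654, 2015.

[17] N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40:607–620, 1993.

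[18] M. D. Morris. Factorial sampling plans for preliminary computational experiments. *Technometrics*, 33:161–174, 1991.

[19] M. Nabipoor Sanjebad. *Fitting Sparse Hierarchical Models: Applications to Factorial Designs*. PhD thesis, University of Alberta.

[20] D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *The Annals of Probability*, 33:177–193, 2005.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163, 2009.

[23] Y. She, Z. Wang, H. Jiang. Group regularized estimation under structural hierarchy. *arXiv:1411.4691*.

[24] C. Ye, Y. Yang. High-dimensional adaptive minimax sparse estimation with interactions. *arXiv:1804.02482*.

[25] P. Zhao, G. Rocha, B. Yu. The composite absolute penalties family for grouped and hierarchical variable selection. *The Annals of Statistics*, 37:3468–3497, 2009.
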